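# How Simply Can Outliers Be Provably Separated from Unlabeled Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAL method of Du, Fang, Diakonikolas and Li (2024) finds outliers in unlabeled data by projecting loss gradients onto their top singular vector. Its main theorem bounds the two error rates of this filter. We give a short, self-contained proof that needs no covering numbers, chaining, exponential tail bounds or uniform convergence of gradients. Each error bound is reduced to the sign of one i.i.d. sum, which Chebyshev's inequality controls.

The published outlier bound omits a normalization and is false as printed, as a three-point example shows. We prove the corrected theorem in full generality, with a better leading term and fewer sample-size conditions. We also determine the parameter range in which the printed leading term is valid.

## 1 Introduction

A deployed classifier receives unlabeled inputs, some in-distribution (ID) and some out-of-distribution (OOD). Katz-Samuels et al. (2022) proposed training OOD detectors on such *wild* data, modeled as a mixture with OOD proportion $\pi$. Du et al. (2024) introduced SAL (Separate And Learn), which first extracts likely outliers from the mixture. Their main result, Theorem 1, bounds the fractions of inliers and outliers that this step misclassifies.

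Their proof has seven steps and rests on three propositions, eight lemmas and an auxiliary theorem with three claims. This suggests a question:

> *How much machinery does the separation guarantee need?*

**A shorter proof.** We use four steps, one proposition on smooth functions and one lemma on empirical risk minimization. All of them are proved below.

**A necessary correction.** The published outlier bound cannot be proved as it stands. Let $M'$ be the upper end of the threshold range in that theorem. Its leading term is invalid in general whenever $\pi M'>1/0.98$. Restoring the missing normalization in the original argument divides the signal term by $M'$. We show that dividing by the smaller number $\pi M'$ suffices.

**Strength of the result.** We recover the inlier bound as printed in all cases, and the outlier bound as printed when $\pi M'\le1$. The corrected outlier bound holds in all cases, and its normalization is optimal up to the factor $0.98$. We need no lower bound on the wild sample size, and the wild-sample error terms no longer contain the dimension.

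## 2 Problem Setup

The setting is that of Du et al. (2024). All norms are Euclidean.

**Labeled ID data.** The sample $\mathcal S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ is i.i.d. from a distribution $\mathbb P_{\mathcal{XY}}$ on $\mathcal X\times\{1,\dots,K\}$, whose input marginal is $\mathbb P_{\rm in}$.

**Unlabeled wild data.** Independently of $\mathcal S$, the points $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_m$ are i.i.d. from
$$\mathbb P_{\rm wild}=(1-\pi)\mathbb P_{\rm in}+\pi\mathbb P_{\rm out},\qquad \pi\in(0,1].$$
Let $\mathcal I$ and $\mathcal O$ be the unobserved sets of indices drawn from $\mathbb P_{\rm in}$ and $\mathbb P_{\rm out}$.

**Models and losses.** A predictor $\mathbf h_{\mathbf w}$ has parameter $\mathbf w\in\mathcal W\subset\mathbb R^d$ and loss $\ell_{\mathbf w}(\mathbf x,y)=\ell(\mathbf h_{\mathbf w}(\mathbf x),y)$. Its population and empirical ID risks are $R(\mathbf w)$ and $R_{\mathcal S}(\mathbf w)$. Their minimizers over $\mathcal W$ are $\mathbf w^*$ and $\widehat{\mathbf w}$, and $R^*_{\rm in}=R(\mathbf w^*)$.

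Write $\mathbf g_{\mathbf w}(\mathbf x)$ for the gradient $\nabla_{\mathbf w}\ell_{\mathbf w}(\mathbf x,y)$ evaluated at the label $y=\widehat y_{\mathbf w}(\mathbf x)$ predicted by $\mathbf h_{\mathbf w}$.

## 3 Methodology

### 3.1 The SAL Filter

The filter centers the wild gradients at the average training gradient:
$$\bar\nabla=\nabla R_{\mathcal S}(\widehat{\mathbf w}),\qquad \mathbf z(\mathbf x)=\mathbf g_{\widehat{\mathbf w}}(\mathbf x)-\bar\nabla,\qquad \mathbf z_i=\mathbf z(\tilde{\mathbf x}_i).$$
It then computes a top singular vector and the scores
$$\mathbf v\in\arg\max_{\|\mathbf u\|=1}\sum_{i=1}^m\langle\mathbf z_i,\mathbf u\rangle^2,\qquad \tau_i=\langle\mathbf z_i,\mathbf v\rangle^2 .$$
Point $i$ is flagged when $\tau_i>T$. The error rates are
$${\rm ERR}_{\rm in}=\frac{|\{i\in\mathcal I:\tau_i>T\}|}{|\mathcal I|},\qquad {\rm ERR}_{\rm out}=\frac{|\{i\in\mathcal O:\tau_i\le T\}|}{|\mathcal O|},$$
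where a rate over an empty set is zero.

### 3.2 Simplifying the Analysis

**Condition on the labeled data.** Given $\mathcal S$, the vectors $\mathbf z_i$ are bounded and i.i.d. We compare $\mathbf v$ with a single fixed direction, that of the population mean of $\mathbf z$ on outliers. This removes all uniform convergence over the wild sample, and all uniform convergence of gradients.

**Clear the denominators.** An average over $\mathcal I$ is at most $U$ exactly when the sum of the differences from $U$ has the right sign. That sum has $m$ i.i.d. terms, with zeros at the outliers. A second sum handles $\mathcal O$. We therefore never estimate $|\mathcal I|$, $|\mathcal O|$ or their reciprocals.

**Bound the excess risk in expectation.** The theorem asks only for confidence $0.9$, so an expectation bound and Markov's inequality suffice. The replacement argument of Maurer (2016) gives this bound in a few lines, in place of Dudley's integral and McDiarmid's inequality.

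## 4 Theoretical Analysis

Appendix A lists the assumptions and constants. Appendix B gives the formal statements, and Appendices C and D contain the proofs.

### 4.1 Analysis on Separability

Let $\beta_1$ be the smoothness constant of the loss. Let $\zeta$ be a lower bound on the distance between the mean ID and wild gradients, valid for all predictors with risk at most $\gamma$. For $\eta\in(0,1)$ and $\kappa>0$, define
$$\Delta_\zeta^\eta=0.98\eta^2\zeta^2-8\beta_1R^*_{\rm in},\qquad \delta_\kappa(T)=\frac{\max\{0,\,1-\Delta_\zeta^\eta/(\pi\kappa)\}}{1-T/M'} .$$
The leading term printed by Du et al. is $\delta_1(T)$.

> **Theorem 1 (Informal).** Suppose $(1-\eta)^2\zeta^2>8\beta_1R^*_{\rm in}$ and $n=\Omega(d/(\gamma-R^*_{\rm in})^2)$. With probability at least $0.9$, for all $0<T<M'$ and all $\kappa\ge\pi M'$,
> $${\rm ERR}_{\rm in}\le\frac{8\beta_1R^*_{\rm in}+O\big(\sqrt{d/n}+1/\sqrt{(1-\pi)m}\big)}{T},$$
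> $${\rm ERR}_{\rm out}\le\delta_\kappa(T)+\frac{O\big(\sqrt{d/n}+1/\sqrt m\big)}{\kappa(1-T/M')}.$$

**Implications of Theorem 1.** Three choices of $\kappa$ matter.

- The choice $\kappa=1$ is allowed when $\pi M'\le1$ and gives the printed theorem.
- The choice $\kappa=M'$ is always allowed and gives the printed theorem with its normalization restored. In Step 4 of their Appendix D.1, Du et al. apply a reverse Markov inequality to $\tau_i/M'$, but insert a lower bound for the mean of $\tau_i$.
- The choice $\kappa=\pi M'$ is always allowed and gives the best leading term. The factor $\pi$ is gained by applying Jensen's inequality to the outliers alone, rather than to the whole mixture.

### 4.2 Analysis on Sharpness

> **Theorem 2 (Informal).** For every $\pi\in(0,1)$ and $M'>0$, the outlier bound fails for each $\kappa<0.98\pi M'$, however large the samples are.

**Implications of Theorem 2.** The status of the printed outlier bound is as follows.

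| Range | Printed outlier bound |
|---|---|
| $\pi M'\le1$ | True, with absolute constants (Theorem 1) |
| $1<\pi M'\le1/0.98$ | True, with a factor $1/(1-\eta)$ in one remainder (Remark 1) |
| $\pi M'>1/0.98$ | False in general (Theorem 2) |

We have not determined whether the extra factor in the middle row can be removed.

In the valid range, the leading term always exceeds $1/2$ (Remark 3). Thus the case $\delta_1(T)=0$, discussed in Theorem 2 of Du et al., lies outside that range. Their Theorem 3, on the classifier trained after filtering, is derived from the printed bound, and we make no claim about it.

## 5 Related Work

**OOD detection with wild data** was formulated by Katz-Samuels et al. (2022). The closest work is Du et al. (2024), whose theorem is restated in Du (2025). We know of no other proof or earlier correction. We keep their outline: smoothness bounds the inlier scores, maximality of $\mathbf v$ forces large outlier scores, and Markov-type inequalities turn mean scores into error rates. Abbas et al. (2026) bound analogous error rates for a median-based filter under different assumptions.

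**Robust statistics** is the origin of the score, which appears in the Sever algorithm of Diakonikolas et al. (2019). Subtracting the inliers' contribution from the total score is a standard step in that literature.

**Learning theory** supplies our two auxiliary facts, and neither is new. The self-bounding property of smooth nonnegative losses appears in Srebro et al. (2010). Our proof of Lemma 1 specializes the vector-contraction argument of Maurer (2016), which extends that of Meir and Zhang (2003).

## 6 Conclusion

Once the risk of the trained classifier is controlled, the separation guarantee for SAL follows from two applications of Chebyshev's inequality to the wild sample. The same argument corrects the outlier bound and gives a nearly optimal normalization.

---

# Appendix

## A Definitions, Assumptions and Important Constants

These are the hypotheses of Du et al. that concern the filter. Minimizers are assumed to exist and to be chosen measurably.

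**Definition 1 ($(\gamma,\zeta)$-discrepancy).** Let $\gamma>R^*_{\rm in}$ and $\zeta>0$. The wild distribution has $(\gamma,\zeta)$-discrepancy if every $\mathbf w\in\mathcal W$ with $R(\mathbf w)\le\gamma$ satisfies
$$\|\mathbb E_{\rm wild}\,\mathbf g_{\mathbf w}-\mathbb E_{\rm in}\,\mathbf g_{\mathbf w}\|>\zeta .$$

**Assumption 1.** The set $\mathcal W$ lies in the ball of radius $r_1$ about $\mathbf w_0$. Each function $\mathbf w\mapsto\ell_{\mathbf w}(\mathbf x,y)$ is nonnegative on $\mathbb R^d$ and has a $\beta_1$-Lipschitz gradient there. The quantities $b_1=\sup_{\mathbf x,y}\|\nabla\ell_{\mathbf w_0}(\mathbf x,y)\|$ and $B_1=\sup_{\mathbf x,y}\ell_{\mathbf w_0}(\mathbf x,y)$ are finite.

Du et al. leave the domain of smoothness implicit. We take it to be $\mathbb R^d$, as in the self-bounding property that they quote as their Proposition 2.

**Assumption 2.** For all $\mathbf w\in\mathcal W$, $\mathbf x$ and $y$, we have $\ell_{\mathbf w}(\mathbf x,\widehat y_{\mathbf w}(\mathbf x))\le\ell_{\mathbf w}(\mathbf x,y)$.

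**Constants.** With $G=\beta_1r_1+b_1$, the constants of Du et al. are
$$M=Gr_1+B_1,\qquad \tilde M=\beta_1M,\qquad M'=2G^2 .$$

## B Main Theorems

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\mathbb P_{\rm wild}$ has $(\gamma,\zeta)$-discrepancy, and that $\eta\in(0,1)$ satisfies $(1-\eta)^2\zeta^2>8\beta_1R^*_{\rm in}$. Let*
$$n\ge\frac{6400M^2d}{(\gamma-R^*_{\rm in})^2},\qquad m\ge1 .$$
*Then with probability at least $0.92$, simultaneously for all $0<T<M'$ and $\kappa\ge\pi M'$,*
$${\rm ERR}_{\rm in}\le\frac{8\beta_1R^*_{\rm in}}{T}+\frac{\tilde M}{T}\left(640\sqrt{\frac dn}+\frac{80}{\sqrt{(1-\pi)m}}\right),\tag{1}$$
$${\rm ERR}_{\rm out}\le\delta_\kappa(T)+\frac{\tilde M}{\kappa(1-T/M')}\left(32000\sqrt{\frac dn}+\frac{80}{\sqrt m}\right).\tag{2}$$

For comparison, the formal Theorem 1 of Du et al. imposes further lower bounds on $n$ and $m$. It asserts that, with probability $0.9$,
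$${\rm ERR}_{\rm in}\le\frac{8\beta_1R^*_{\rm in}}T+\frac{\tilde M}{T}\,O\!\left(\sqrt{\frac dn}+\sqrt{\frac d{(1-\pi)m}}\right),$$
$${\rm ERR}_{\rm out}\le\delta_1(T)+\frac{1}{1-T/M'}\,O\!\left(\frac{\tilde M}{\pi}\sqrt{\frac dn}+\frac{\max\{\tilde M\sqrt d,\ \Delta^\eta_\zeta/\pi\}}{\pi\sqrt{(1-\pi)m}}\right).$$
The remainders in (1), and those in (2) with $\kappa=\max\{1,\pi M'\}$, are at most these up to absolute constants.

**Theorem 2.** *Fix $\pi\in(0,1)$ and $M'>0$. Each of the following occurs in some instance that has these values of $\pi$ and $M'$, does not depend on $n$ or $m$, and satisfies the hypotheses in the first sentence of Theorem 1.*

1. *Given $0<\kappa<0.98\pi M'$: at $T=M'/2$ we have $\delta_\kappa(T)<1$, but ${\rm ERR}_{\rm out}=1$ whenever $\mathcal O\neq\emptyset$.*
2. *Given $\pi M'\ge9$: we have $\delta_1(T)=0$ for all $T\in(0,M')$, but with probability tending to one as $m\to\infty$, ${\rm ERR}_{\rm out}\ge0.49$ for all such $T$.*

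All remainders above vanish as $n,m\to\infty$. Part 1 therefore refutes the printed bound when $\pi M'>1/0.98$, and part 2 shows that the failure also occurs at small thresholds.

## C Proofs of Main Theorems

### C.1 Proof of Theorem 1

We use Chebyshev's inequality in the following form. If $F_1,\dots,F_k$ are i.i.d., then
$$\mathbb EF_1\ge10\sqrt{\operatorname{Var}(F_1)/k}\quad\Longrightarrow\quad\Pr\Big(\sum_iF_i<0\Big)\le0.01.\tag{3}$$
Set
$$\epsilon=80M\sqrt{d/n},\qquad e=8\beta_1\epsilon,\qquad s=8\beta_1R^*_{\rm in}+e,\qquad H=8\tilde M .$$

**Step 1 (the labeled sample).** The variable $R(\widehat{\mathbf w})-R^*_{\rm in}$ is nonnegative. By Lemma 1 and Markov's inequality, except with probability $0.05$,
$$R(\widehat{\mathbf w})\le R^*_{\rm in}+\epsilon\le\gamma .$$
Apply (3) to $F_i=R^*_{\rm in}+\epsilon-\ell_{\mathbf w^*}(\mathbf x_i,y_i)$, which has mean $\epsilon$ and variance at most $M^2$. Except with probability $0.01$,
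$$R_{\mathcal S}(\widehat{\mathbf w})\le R_{\mathcal S}(\mathbf w^*)\le R^*_{\rm in}+\epsilon .$$
Fix a sample $\mathcal S$ with both properties. From now on, only the wild sample is random.

Proposition 1 and Jensen's inequality give $\|\bar\nabla\|^2\le2\beta_1R_{\mathcal S}(\widehat{\mathbf w})$. By Proposition 1 and Assumption 2, for all $\mathbf x$ and $y$,
$$\|\mathbf z(\mathbf x)\|^2\le2\|\mathbf g_{\widehat{\mathbf w}}(\mathbf x)\|^2+4\beta_1R_{\mathcal S}(\widehat{\mathbf w})\le4\beta_1\big(\ell_{\widehat{\mathbf w}}(\mathbf x,y)+R_{\mathcal S}(\widehat{\mathbf w})\big).$$
Since gradients have norm at most $G$ and losses are at most $M$, it follows that
$$\|\mathbf z\|^2\le M'+s,\qquad\|\mathbf z\|^2\le H,\qquad\mathbb E_{\rm in}\|\mathbf z\|^2\le s.\tag{4}$$

**Step 2 (the inliers).** We may assume $\pi<1$. Put $U=s+10H/\sqrt{(1-\pi)m}$ and
$$F_i=\mathbf 1\{i\in\mathcal I\}\,\big(U-\|\mathbf z_i\|^2\big).$$
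If $U\ge H$, every $F_i$ is nonnegative. Otherwise, (4) gives $\mathbb EF_i^2\le(1-\pi)H^2$ and $\mathbb EF_i\ge10H\sqrt{(1-\pi)/m}$, so (3) applies. In either case, except with probability $0.01$,
$$\sum_{i\in\mathcal I}\tau_i\le\sum_{i\in\mathcal I}\|\mathbf z_i\|^2\le U|\mathcal I| .$$
Hence ${\rm ERR}_{\rm in}\le U/T$ for all $T>0$, which is (1).

**Step 3 (the outliers).** Put
$$\boldsymbol\mu=\mathbb E_{\rm out}\,\mathbf z,\qquad L=\|\boldsymbol\mu\|^2-\frac{s+10H/\sqrt m}{\pi}.$$
We show that, except with probability $0.01$, either $\mathcal O=\emptyset$ (and (2) is trivial) or
$$(1-T/M')\,{\rm ERR}_{\rm out}\le1-\max\{L,0\}/M'\qquad\text{for all }0<T<M'.\tag{5}$$
This is immediate if $L\le0$. Otherwise, let $\mathbf u=\boldsymbol\mu/\|\boldsymbol\mu\|$ and
$$F_i=\begin{cases}\langle\mathbf z_i,\mathbf u\rangle^2-(L+s),&i\in\mathcal O,\\ -\|\mathbf z_i\|^2,&i\in\mathcal I.\end{cases}$$
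Since $0\le L+s\le\|\boldsymbol\mu\|^2\le H$, we have $|F_i|\le H$. By Jensen's inequality and (4),
$$\mathbb EF_i\ge\pi\big(\|\boldsymbol\mu\|^2-L-s\big)-(1-\pi)s=10H/\sqrt m .$$
So $\sum_iF_i\ge0$ except with probability $0.01$. On this event, the maximality of $\mathbf v$ gives
$$\sum_{i\in\mathcal O}\tau_i=\sum_{i=1}^m\tau_i-\sum_{i\in\mathcal I}\tau_i\ \ge\ \sum_{i\in\mathcal O}\langle\mathbf z_i,\mathbf u\rangle^2-\sum_{i\in\mathcal I}\|\mathbf z_i\|^2\ \ge\ (L+s)|\mathcal O| .$$
A fraction ${\rm ERR}_{\rm out}$ of the outlier scores are at most $T$, and the rest are at most $M'+s$ by (4). Therefore
$$L+s\le M'+s-(M'-T)\,{\rm ERR}_{\rm out},$$
which is (5).

**Step 4 (the discrepancy).** Since $R(\widehat{\mathbf w})\le\gamma$, Definition 1 and (4) give
$$\zeta/\pi<\|\boldsymbol\mu-\mathbb E_{\rm in}\mathbf z\|\le\|\boldsymbol\mu\|+\sqrt s.\tag{6}$$
The hypothesis on $\eta$ and the bound $\pi\le1$ give $\sqrt s\le(1-\eta)\zeta/\pi+\sqrt e$. Thus $\eta\zeta/\pi\le\|\boldsymbol\mu\|+\sqrt e$. The identity $a^2+49b^2-0.98(a+b)^2=0.02(a-49b)^2$ then yields
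$$\|\boldsymbol\mu\|^2\ge0.98\eta^2\zeta^2/\pi^2-49e .$$
Using $\pi\le1$ again,
$$\pi L\ge\Delta^\eta_\zeta/\pi-50e-10H/\sqrt m.\tag{7}$$
For $\kappa\ge\pi M'$ we have $\max\{L,0\}/M'\ge\pi L/\kappa$, so (5) and (7) give (2). The total failure probability is at most $0.05+3\cdot0.01=0.08$. ∎

The following remarks are not needed for the proof.

**Remark 1 (the range $\kappa\ge0.98\pi M'$).** By (6) and Cauchy–Schwarz,
$$\zeta^2/\pi^2\le\|\boldsymbol\mu\|^2/\eta+s/(1-\eta).$$
Since $s\le(1-\eta)^2\zeta^2/\pi^2+e$, we get $\|\boldsymbol\mu\|^2\ge\eta^2\zeta^2/\pi^2-\eta e/(1-\eta)$. Hence
$$0.98\,\pi L\ge\Delta^\eta_\zeta/\pi-e/(1-\eta)-10H/\sqrt m .$$
By (5), the bound (2) therefore holds for all $\kappa\ge0.98\pi M'$, with $640/(1-\eta)$ in place of $32000$.

**Remark 2 (mean scores and the role of $M'$).** Steps 2 and 3 show that the mean inlier score is at most $U$ and the mean outlier score is at least $\max\{L,0\}\ge\pi L$. With (7), this also proves Theorem 4 of Du et al.

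The proof uses $M'$ only through $\tau_i\le M'+s$. It therefore also holds when $M'$ is any deterministic upper bound on the scores, as in their informal statement.

**Remark 3 (size of the leading term).** Apply Definition 1 at $\mathbf w^*$. With Proposition 1 and Assumption 2, it gives
$$\zeta<\pi\big(G+\sqrt{2\beta_1R^*_{\rm in}}\big)\le\pi G+(1-\eta)\zeta .$$
For $M'=2G^2$ this implies $\Delta^\eta_\zeta<0.49\pi^2M'$. Hence $\delta_\kappa(T)>1/2$ whenever $\kappa\ge0.98\pi M'$.

### C.2 Proof of Theorem 2

**Step 1 (the instance).** Take $\mathcal X=\{0,1,2\}$, $K=2$ and $d=1$. Every ID example has input $0$ and label $1$. An outlier equals $1$ with probability $q\in(0,1]$ and equals $2$ otherwise. With $\mathbf e_y$ the one-hot vector of $y$, define
$$\mathbf h_w(0)=\mathbf h_w(2)=(1,0),\qquad\mathbf h_w(1)=(1-w,w),\qquad\ell(\mathbf h,y)=\tfrac\lambda4\|\mathbf h-\mathbf e_y\|^2 .$$
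For $0<r<1/8$, let $\mathcal W=[\frac12-3r,\frac12-r]$, with center $w_0=\frac12-2r$ and radius $r_1=r$.

At input $1$, the two losses are $\lambda w^2/2$ and $\lambda(1-w)^2/2$. At the other inputs, the losses are constant in $w$. On $\mathcal W$ the predicted label is always $1$. Thus Assumptions 1 and 2 hold, with
$$\beta_1=\lambda,\qquad b_1=\lambda(\tfrac12+2r),\qquad G=\lambda(\tfrac12+3r).$$
Choose $\lambda>0$ so that $2G^2$ equals the prescribed $M'$.

Both ID risks vanish identically, so $R^*_{\rm in}=0$, $\bar\nabla=0$, and every $\eta\in(0,1)$ is admissible. The distance in Definition 1 equals $\pi q\lambda w$. We may therefore take $\gamma=1$ and $\zeta=\pi q\lambda(\frac12-4r)$. Then
$$\Delta^\eta_\zeta/\pi\longrightarrow0.49\,q^2\pi M'\qquad\text{as }r\to0,\ \eta\to1.\tag{8}$$
The score is $(\lambda\widehat w)^2<G^2=M'/2$ at input $1$, and zero at the other inputs.

**Step 2 (part 1).** Take $q=1$. No score exceeds $T=M'/2$, so ${\rm ERR}_{\rm out}=1$ whenever $\mathcal O\ne\emptyset$. By (8),
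$$\delta_\kappa(M'/2)\longrightarrow\max\{0,\,2-0.98\pi M'/\kappa\}<1 .$$
Fix $r$ and $\eta$ close enough to their limits that $\delta_\kappa(M'/2)<1$.

**Step 3 (part 2).** Take $q=1/2$. For $\pi M'\ge9$, the limit in (8) exceeds $1$, so suitable fixed $r$ and $\eta$ give $\delta_1\equiv0$. Outliers at input $2$ have score zero and are missed at every threshold. Their fraction among the outliers tends to $1/2$ by the law of large numbers. ∎

## D Necessary Lemmas and Propositions

### D.1 Boundedness

**Proposition 1.** *Under Assumption 1, each function $f(\mathbf w)=\ell_{\mathbf w}(\mathbf x,y)$ satisfies, on the ball $\|\mathbf w-\mathbf w_0\|\le r_1$,*
$$\|\nabla f\|\le G,\qquad f\le M,\qquad\|\nabla f\|^2\le2\beta_1f .$$

*Proof.* Smoothness gives $\|\nabla f\|\le b_1+\beta_1r_1=G$ on the ball. So $f$ is $G$-Lipschitz there, and $f\le B_1+Gr_1=M$. Nonnegativity and smoothness give
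$$0\le f\big(\mathbf w-\nabla f(\mathbf w)/\beta_1\big)\le f(\mathbf w)-\|\nabla f(\mathbf w)\|^2/(2\beta_1).\qquad∎$$

### D.2 Convergence

**Lemma 1.** *Under Assumption 1, $\ \mathbb E\,R(\widehat{\mathbf w})-R^*_{\rm in}\le4M\sqrt{d/n}$.*

*Proof (following Maurer, 2016).* All suprema are over $\mathcal W$. Draw an independent copy $\{(\mathbf x_i',y_i')\}$ of $\mathcal S$, and set
$$f_i(\mathbf w)=\ell_{\mathbf w}(\mathbf x_i',y_i')-\ell_{\mathbf w}(\mathbf x_i,y_i).$$
These random functions are independent and $2G$-Lipschitz, and each $f_i$ has the same law as $-f_i$. Since $\mathbb ER_{\mathcal S}(\widehat{\mathbf w})\le\mathbb ER_{\mathcal S}(\mathbf w^*)=R^*_{\rm in}$, Jensen's inequality gives
$$n\big(\mathbb ER(\widehat{\mathbf w})-R^*_{\rm in}\big)\le n\,\mathbb E\sup(R-R_{\mathcal S})\le\mathbb E\sup\sum_if_i .$$

Let $\boldsymbol\xi\sim N(0,16G^2I_d)$. A standard normal variable has mean absolute value greater than $1/2$, so $\mathbb E|\langle\boldsymbol\xi,\mathbf a\rangle|\ge2G\|\mathbf a\|$ for every $\mathbf a$. For any bounded function $A$ and any $2G$-Lipschitz function $f$,
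$$\begin{aligned}\sup(A+f)+\sup(A-f)&\le\sup_{\mathbf w,\mathbf w'}\big[A(\mathbf w)+A(\mathbf w')+2G\|\mathbf w-\mathbf w'\|\big]\\&\le\mathbb E\sup_{\mathbf w,\mathbf w'}\big[A(\mathbf w)+A(\mathbf w')+|\langle\boldsymbol\xi,\mathbf w-\mathbf w'\rangle|\big]\\&=2\,\mathbb E\sup_{\mathbf w}\big[A(\mathbf w)+\langle\boldsymbol\xi,\mathbf w-\mathbf w_0\rangle\big].\end{aligned}$$
For the equality, the absolute value can be dropped because $\mathbf w$ and $\mathbf w'$ may be exchanged. The supremum then splits in two, and $-\boldsymbol\xi$ has the same law as $\boldsymbol\xi$.

Apply this for $i=1,\dots,n$ in turn, conditioning on the other summands and taking $A$ to be their sum. By the symmetry of $f_i$, replacing it with $\langle\boldsymbol\xi_i,\mathbf w-\mathbf w_0\rangle$, for an independent copy $\boldsymbol\xi_i$ of $\boldsymbol\xi$, cannot decrease the expected supremum. Hence
$$\mathbb E\sup\sum_if_i\le\mathbb E\sup_{\mathbf w}\Big\langle\sum_i\boldsymbol\xi_i,\ \mathbf w-\mathbf w_0\Big\rangle\le r_1\,\mathbb E\Big\|\sum_i\boldsymbol\xi_i\Big\|\le4Gr_1\sqrt{nd}.$$
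Divide by $n$ and use $Gr_1\le M$. ∎
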